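\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}
\newcommand{\bR}{\mathbf R}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bDe}{\boldsymbol\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
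\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exactly Reachable Targets of Linear Mean-Field\\ Stochastic Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which random targets a linear mean-field system, driven by a Brownian motion and a Poisson random measure, can reach exactly with square-integrable controls. This is the solvability question for a controlled mean-field backward stochastic differential equation (MF-BSDE) whose martingale integrands are constrained. All coefficients are bounded and deterministic. First, for null controllable systems, we prove that a target is reachable if and only if a singular MF-BSDE, built from two Riccati equations, has a solution of finite weighted norm. That solution gives the minimal quadratic cost and the optimal control. Second, for every time-invariant system with finitely many inputs, a finite reduction removes the controllability assumption and determines the reachable set. Third, when such a system is null controllable, we give an algebraic condition that is necessary and sufficient for the singular equation to be replaceable by one with constant coefficients. The weights are then explicit integer powers of the remaining time.
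\end{abstract}

\section{Introduction}

A linear-quadratic (LQ) problem for a backward stochastic differential equation asks for the cheapest way to arrive exactly at a given random variable $\xi$. In 2001, Lim and Zhou \cite{LZ} solved it by a Riccati equation and an auxiliary backward equation. In 2016, Li, Sun and Xiong \cite{LSX} added mean-field terms, and Tang and Meng \cite{TM} added Poisson jumps. Random coefficients were later treated by Sun and Wang \cite{SW}. In these works every square-integrable $\xi$ can be reached, because the martingale integrands are free. With jumps this freedom is considerable: it amounts to a separate input for each state coordinate and each jump mark. In a system with finitely many inputs the integrands are tied to the state and the control, and one must first know which targets can be reached at all.

Controllability theory gives a partial answer. In 1994, Peng \cite{Pe} showed that reaching all targets forces the control to act on the noise with full rank. The exactly controllable case is studied further in \cite{BSX,Yu}, and the effect of weakening the integrability of the control in \cite{LYZ}. Algebraic tests for the reachable set to be dense were given in \cite{BQT,Go}. In 2026, L\"u and Wang \cite{LW} completed this classification for time-invariant Brownian systems, proving in particular that approximate controllability and exact null controllability coincide. So in the absence of the rank condition, a controllable system has a reachable space that is dense and proper. These results do not say which space it is.

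The closest description that we know concerns the scalar integrator $dX=u\,ds$. Bank, Soner and Vo\ss\ \cite{BSV} showed, in the present notation, that it reaches $\xi=\E\xi+\int_0^T\zeta\,dW$ exactly when
\[
\E\int_0^T\frac{|\zeta(s)|^2}{T-s}\,ds<\infty .
\]
Bank and Vo\ss\ \cite{BV} treated the same dynamics with random costs, using a singular Riccati equation and an auxiliary process that the optimal state tracks.

Our aim is to describe the reachable set in any dimension, with state and control dependent noise, jumps and mean-field terms. The coefficients are bounded and deterministic throughout, and the problem is set up in Section 2. Section 3 treats null controllable systems, possibly time-varying. Theorem \ref{thm:A} characterizes the reachable targets by a singular MF-BSDE and solves the LQ problem for each of them. It combines the decoupling of \cite{LZ,LSX,TM} with the tracking idea of \cite{BV}. Section 4 treats all time-invariant systems with finitely many inputs, with no controllability or rank assumption. Theorem \ref{thm:B} reduces them to the previous case in at most $2n$ steps, where $n$ is the dimension of the state.

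Section 5 asks when a criterion as simple as that of \cite{BSV} holds for a null controllable time-invariant system with finitely many inputs. Theorem \ref{thm:C} shows that the reachable space is a weighted $L^2$ space of the residual integrands of a constant-coefficient MF-BSDE if and only if the state dependent noise respects two flags of subspaces. These flags are computed by linear algebra and give the weights. The condition always holds when the noise depends only on the control. It can fail in dimension three, where we find a weight $(T-s)^{-3/2}$.

\section{Notations and Formulation of Problem}
\subsection{Notations}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $\tilde\mu$ be an independent compensated Poisson random measure with $\sigma$-finite intensity $\nu(d\theta)ds$ on a mark space $E$, with $L^2(\nu)$ separable. One of the two noises may be absent. Their completed natural filtration is $\{\mathscr F_s\}$. We use the following conventions.

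\begin{itemize}
\item $\tau=T-s$ is the remaining time, and $c$ is a positive constant that may change from line to line.
\item $H=\R^d\oplus L^2(\nu)$ and $\HH=\R^n\otimes H$. For $z=(z_W,z_\mu)\in\HH$ we write
\[
z\,dM=z_W\,dW+\int_E z_\mu(\theta)\,\tilde\mu(d\theta,ds).
\]
An $n\times n$ matrix acts on $\HH$ through the first factor. For a subspace $V\subset\R^n$, the space $V\otimes H$ consists of the $V$-valued elements of $\HH$. The $n\times n$ Gram matrix of the components of $z$ is $zz^*$.
\item $L^2_t=L^2(\Omega,\mathscr F_t;\R^n)$.
\item An \emph{It\^o process} on a compact interval satisfies $dX=a\,ds+z\,dM$, with square-integrable initial value and square-integrable predictable \emph{drift} $a$ and \emph{integrand} $z$. Left limits inside integrands are understood.
\item $\xi^0=\xi-\E\xi$ and $\xi^1=\E\xi$ for a random vector $\xi$. The index $i$ always ranges over $\{0,1\}$. For a pair $(A_0,A_1)$ of deterministic linear maps, the bold letter means $\bA\xi=A_0\xi^0+A_1\xi^1$.
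\item A \emph{test variable at time $t>0$} is $\chi_1=1$, or a real $\mathscr F_t$-measurable $\chi_0$ with mean zero and variance one. Thus $\bA(\chi_iy)=\chi_iA_iy$ for deterministic $y$.
\end{itemize}

\subsection{Formulation of Problem}

Let $U$ be a separable Hilbert space, and let $\cA[t,T]$ be the space of square-integrable predictable $U$-valued controls, with norm $\|\cdot\|$. The state equation is
\begin{equation}\label{state}
\begin{aligned}
dX&=(AX+\bar A\E X+Bu+\bar B\E u)\,ds+(CX+\bar C\E X+Du+\bar D\E u)\,dM\\
&=(\bA X+\bB u)\,ds+(\bC X+\bD u)\,dM,\qquad X(t)=x\in L^2_t .
\end{aligned}
\end{equation}
Here $A_0=A$, $A_1=A+\bar A$, and likewise for the other coefficients. The maps $C_i:\R^n\to\HH$ and $D_i:U\to\HH$ contain both the Brownian and the jump coefficients. The cost is
\[
J(t,x;u)=\E\int_t^T\ell(X,u)\,ds,\qquad \ell(X,u)=\ip{\bQ X}{X}+\ip{\mathbf Nu}{u}.
\]

\begin{pro}\label{pro}
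For $t=0$ and $x\in\R^n$, determine the reachable set
\[
\cR(x)=\{X(T):u\in\cA[0,T]\}\subset L^2_T .
\]
For $\xi\in\cR(x)$, minimize $J(0,x;u)$ subject to $X(T)=\xi$.
\end{pro}

The first assumption below is always in force. The other two are used only where stated.

\begin{ass}\label{a1}
The coefficients $A_i,B_i,C_i,D_i,Q_i,N_i$ are bounded, strongly measurable, deterministic functions of time. The weights are self-adjoint, with $Q_i\ge0$ and $N_i\ge\delta I$ for some $\delta>0$.
\end{ass}

\begin{ass}[null controllability]\label{a2}
For every $t<T$ and $x\in L^2_t$, some $u\in\cA[t,T]$ gives $X(T)=0$.
\end{ass}

\begin{ass}\label{a3}
$U=\R^m$, and $A_i,B_i,C_i,D_i$ do not depend on time.
\end{ass}

Under Assumption \ref{a2}, linearity shows that $\cR(x)$ does not depend on $x$, and we call it $\cR$.

We use two standard facts. First, linear mean-field forward and backward equations with bounded coefficients and square-integrable data have unique solutions, which are bounded linear functions of the data. This follows from martingale representation and contraction; see \cite{TM0,TM}. Second, if $X$ is an It\^o process and $P_0,P_1$ are symmetric Lipschitz functions of time, It\^o's formula for $X^0$ and $X^1$ gives
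\begin{equation}\label{ito}
\frac d{ds}\E\ip{\bP X}{X}=\E\big[\ip{\dot\bP X}{X}+2\ip{\bP X}{a}+\ip{P_0z}{z}\big].
\end{equation}
Only $P_0$ appears in the last term, because the whole martingale part of $X$ belongs to $X^0$.

\section{Riccati Equations, Reachable Targets and Optimal Controls}

Assumption \ref{a2} holds in this section.

\subsection{The singular Riccati equations}

Consider the Riccati equations of mean-field LQ control \cite{Yo,TM0},
\begin{equation}\label{ric}
\begin{gathered}
\dot P_i+P_iA_i+A_i^*P_i+C_i^*P_0C_i+Q_i-\Theta_i^*R_i\Theta_i=0,\\
R_i=N_i+D_i^*P_0D_i,\qquad \Theta_i=-R_i^{-1}(B_i^*P_i+D_i^*P_0C_i).
\end{gathered}
\end{equation}
They say that, for all vectors $y$ and $u$,
\begin{multline}\label{square}
\ip{\dot P_iy}{y}+2\ip{P_iy}{A_iy+B_iu}+\ip{P_0(C_iy+D_iu)}{C_iy+D_iu}\\
+\ip{Q_iy}{y}+\ip{N_iu}{u}=\ip{R_i(u-\Theta_iy)}{u-\Theta_iy}.
\end{multline}

\begin{lem}\label{lem:ric}
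The solution $(P^k_0,P^k_1)$ of \eqref{ric} with $P_i^k(T)=kI$ exists on $[0,T]$. As $k\to\infty$, it increases to a solution $(P_0,P_1)$ on $[0,T)$. Moreover,
\begin{equation}\label{null}
\E\ip{\bP(t)x}{x}=\min\{J(t,x;u):X(T)=0\},\qquad P_i(t)\ge\frac{c}{T-t}\,I .
\end{equation}
\end{lem}

\begin{proof}
As long as the local solution exists with $R_i$ positive, \eqref{ito} and \eqref{square} show that $\E\ip{\bP^k(t)x}{x}$ is the minimum of $J(t,x;u)+k\E|X(T)|^2$. Take $x=\chi_iy$. Then $P_i^k$ is nonnegative and bounded by the cost of $u=0$, so the solution is global. It increases with $k$, and for $0<t<T$ it is bounded by the cost of a null control. By continuous dependence on the terminal value, the convergence is uniform on each $[0,s]$ with $s<T$, and the limit solves \eqref{ric}.

The penalized minimizers are bounded in $\cA[t,T]$ and satisfy $\E|X(T)|^2\le c/k$. A weak limit is therefore a null control of cost at most $\E\ip{\bP(t)x}{x}$. This proves the equality in \eqref{null}. Finally, if $X(T)=0$, then
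\[
X(s)=-\E\Big[\int_s^T(\bA X+\bB u)\,dr\,\Big|\,\mathscr F_s\Big].
\]
Gronwall's inequality gives $\E|x|^2\le c(T-t)\|u\|^2$, which is the lower bound.
\end{proof}

Define
\[
\Gamma_i=-P_i^{-1}(C_i+D_i\Theta_i)^*P_0,\qquad K_i=P_0-P_0D_iR_i^{-1}D_i^*P_0 .
\]
Both are bounded on $[0,s]$ for $s<T$, and both may blow up at $T$. Note that
\begin{equation}\label{K}
\ip{K_iw}{w}=\min_{u\in U}\big\{\ip{N_iu}{u}+\ip{P_0(w-D_iu)}{w-D_iu}\big\}\ge c|w|^2,\qquad w\in\HH .
\end{equation}
The singular MF-BSDE is
\begin{equation}\label{sing}
d\eta=(\bA\eta+\bP^{-1}\bQ\eta+\boldsymbol\Gamma w)\,ds+(\bC\eta+w)\,dM .
\end{equation}
We call $w$ the \emph{residual integrand}. A \emph{finite-energy solution with target $\xi$} is a pair $(\eta,w)$ that solves \eqref{sing} on every $[0,s]$, $s<T$, and satisfies
\[
\lim_{s\uparrow T}\E|\eta(s)-\xi|^2=0,\qquad \E\int_0^T\ip{\bK w}{w}\,ds<\infty .
\]

\begin{lem}\label{lem:id}
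Let $(X,u)$ solve \eqref{state} and $(\eta,w)$ solve \eqref{sing} on $[t,s]$, where $s<T$. Put $e=X-\eta$ and $v=u-\boldsymbol\Theta e-\bR^{-1}\bD^*P_0w$. Then
\begin{multline}\label{id}
\E\ip{\bP e}{e}(s)+\E\int_t^s\ell(X,u)\,dr\\
=\E\ip{\bP e}{e}(t)+\E\int_t^s\big[\ip{\bR v}{v}+\ip{\bK w}{w}+\ip{\bQ\eta}{\eta}\big]dr .
\end{multline}
\end{lem}

\begin{proof}
The process $e$ has drift $\bA e+\bB u-\bP^{-1}\bQ\eta-\boldsymbol\Gamma w$ and integrand $\bC e+\bD u-w$. Put $u'=u-\boldsymbol\Theta e$. By \eqref{ito}, \eqref{square} and the definition of $\Gamma_i$,
\[
\frac d{ds}\E\ip{\bP e}{e}+\E\,\ell(X,u)
=\E\big[\ip{\bR u'}{u'}-2\ip{P_0w}{\bD u'}+\ip{P_0w}{w}+\ip{\bQ\eta}{\eta}\big].
\]
Complete the square in $u'$ and integrate.
\end{proof}

\subsection{Representation of reachable targets and optimal controls}

\begin{thm}\label{thm:A}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. A target $\xi\in L^2_T$ belongs to $\cR$ if and only if \eqref{sing} has a finite-energy solution with target $\xi$. This solution is unique. Problem \ref{pro} then has the unique optimal control
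\begin{equation}\label{fb}
u=\boldsymbol\Theta(X-\eta)+\bR^{-1}\bD^*P_0w,
\end{equation}
and the minimal cost is
\begin{equation}\label{val}
\ip{P_1(0)(x-\eta(0))}{x-\eta(0)}+\E\int_0^T\big[\ip{\bK w}{w}+\ip{\bQ\eta}{\eta}\big]ds .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: necessity.} Let $(X,u)$ reach $\xi$, and put $\varepsilon(t)=\E\int_t^T\ell(X,u)\,ds$. For $s<T$, let $(\eta_s,w_s)$ solve \eqref{sing} on $[0,s]$ with $\eta_s(s)=X(s)$. In the unknowns $\eta$ and $\bC\eta+w$, this is an MF-BSDE with bounded coefficients. With $e_s=X-\eta_s$, identity \eqref{id} gives
\begin{equation}\label{tail}
\E\ip{\bP e_s}{e_s}(t)+\E\int_t^s\ip{\bK w_s}{w_s}\,dr\le\varepsilon(t),\qquad t\le s .
\end{equation}
For $s<s'<T$, apply \eqref{id} to the zero state and $(\hat\eta,\hat w)=(\eta_s-\eta_{s'},w_s-w_{s'})$. Since $\hat\eta(s)=e_{s'}(s)$, we get for $t\le s$
\[
\E\ip{\bP\hat\eta}{\hat\eta}(t)+\E\int_t^s\ip{\bK\hat w}{\hat w}\,dr\le\E\ip{\bP e_{s'}}{e_{s'}}(s)\le\varepsilon(s).
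\]
Hence $(\eta_s,w_s)$ converges, as $s\uparrow T$, on compact subintervals of $[0,T)$ to a solution $(\eta,w)$. Passing to the limit in \eqref{tail} shows that its energy is finite and that $e=X-\eta$ satisfies $\E\ip{\bP e}{e}(t)\le\varepsilon(t)\to0$. In particular $\eta(t)\to\xi$. Letting $s\uparrow T$ in \eqref{id}, we also find that $J(0,x;u)$ equals \eqref{val} plus $\E\int_0^T\ip{\bR v}{v}\,ds$.

\emph{Step 2: sufficiency.} Given a finite-energy solution, use the feedback \eqref{fb} on $[0,T)$. Then $v=0$, and \eqref{id} shows that $u\in\cA[0,T]$ and that $\E\ip{\bP e}{e}$ is bounded. By \eqref{null}, $\E|e(s)|^2\le c\tau$. Thus $X(T)=\xi$.

We claim that in fact $\E\ip{\bP e}{e}(s)\to0$. Fix $t<T$, and let $X'$ be the state on $[t,T)$ with $X'(t)=e(t)$ and $u'=\boldsymbol\Theta X'$. The argument just given, with $\eta=w=0$, shows that $u'$ is a null control and
\[
\E\ip{\bP X'}{X'}(s)+\E\int_t^s\ell(X',u')\,dr=\E\ip{\bP e}{e}(t).
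\]
By \eqref{null}, the total cost of $u'$ is at least the right side. Therefore $\E\ip{\bP X'}{X'}(s)\to0$. The state $X-X'$ also obeys \eqref{fb} and equals $\eta$ at time $t$. So \eqref{id} gives
\[
\E\ip{\bP(e-X')}{e-X'}(s)\le\E\int_t^T\big[\ip{\bK w}{w}+\ip{\bQ\eta}{\eta}\big]dr .
\]
Letting $s\uparrow T$ and then $t\uparrow T$ proves the claim.

\emph{Step 3: uniqueness and optimality.} Let $(\eta,w)$ be a finite-energy solution with target $0$, and let $(X,u)$ be as in Step 2. Since $X(T)=0$, \eqref{null} gives $\E\ip{\bP X}{X}(s)\le\E\int_s^T\ell(X,u)\,dr\to0$. Together with the claim, this yields $\E\ip{\bP\eta}{\eta}(s)\to0$. Identity \eqref{id} for the zero state now forces $\eta=0$ and $w=0$.

By linearity, the finite-energy solution is unique for every target. The solution built in Step 1 therefore does not depend on $u$. The last sentence of Step 1 shows that the minimal cost is \eqref{val}, attained exactly when $v=0$.
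\end{proof}

\begin{rmk}
The backward problem of \cite{TM}, with uniformly positive weights on the integrands and with the initial state held fixed, is the case $U=\R^m\times\HH$, $C_i=0$, $D_i(u,z)=z$. There $P_0^{-1}$ and $P_1^{-1}$ solve the two Riccati equations of \cite{TM}, and \eqref{sing} is the auxiliary MF-BSDE of that paper. Both $\Gamma_i$ and $K_i$ are then bounded, so no condition on $\xi$ appears.
\end{rmk}

\section{Time-Invariant Systems without Controllability}

From now on Assumption \ref{a3} holds.

\subsection{A test for null controllability}

Call a subspace $V\subset\R^n$ \emph{saturated} for a quadruple $(A,B,C,D)$ if
\[
x\in V,\quad Cx+Du\in V\otimes H\quad\Longrightarrow\quad Ax+Bu\in V .
\]
This notion is dual to the invariance conditions of \cite{BQT,Go,LW}. The next two lemmas are tools. For Brownian systems without mean-field terms, the test in Lemma \ref{lem:nc} is due to L\"u and Wang \cite{LW}. We give a short proof in our setting.

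\begin{lem}\label{lem:stab}
If $\R^n$ is the only saturated subspace for $(A,B,C,D)$, there are matrices $\Theta$ and $G>0$ such that
\[
2\ip{Gx}{(A+B\Theta)x}+\ip{G(C+D\Theta)x}{(C+D\Theta)x}\le-|x|^2,\qquad x\in\R^n .
\]
\end{lem}

\begin{proof}
For a finite family $(x_k,u_k)$, put $a_k=Ax_k+Bu_k$ and $z_k=Cx_k+Du_k$. The matrices $\sum_k(x_ka_k^*+a_kx_k^*+z_kz_k^*)$ form a convex cone. Suppose that it contains no negative definite matrix. By separation, there is a nonzero $S\ge0$ for which the quadratic form
\[
2\ip{Sx}{Ax+Bu}+\ip{S(Cx+Du)}{Cx+Du}
\]
is nonnegative. If $x\in\ker S$ and $Cx+Du\in\ker S\otimes H$, the form vanishes at $(x,u)$, so $(x,u)$ lies in its kernel. Pairing with $(y,0)$ gives $\ip{Sy}{Ax+Bu}=0$ for all $y$. Thus $\ker S$ is a proper saturated subspace, a contradiction.

So some family gives a negative definite sum. After adding small vectors, we may assume that $Y=\sum x_kx_k^*>0$. Set $\Theta=(\sum u_kx_k^*)Y^{-1}$, so that $\sum(u_k-\Theta x_k)x_k^*=0$. Let $\mathcal G$ be the generator of the linear equation for $\E[XX^*]$ when $dX=(A+B\Theta)X\,ds+(C+D\Theta)X\,dM$. The sum equals $\mathcal GY$ plus the Gram matrices of the vectors $D(u_k-\Theta x_k)$. Hence $\mathcal GY\le-\varepsilon Y$ for some $\varepsilon>0$. Since $\exp(t\mathcal G)$ preserves nonnegative matrices, it decays exponentially. Take $G=\int_0^\infty\exp(t\mathcal G^*)I\,dt$.
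\end{proof}

\begin{lem}\label{lem:nc}
Assumption \ref{a2} holds if and only if $\R^n$ is the only saturated subspace for each of $(A_0,B_0,C_0,D_0)$ and $(A_1,B_1,0,0)$.
\end{lem}

\begin{proof}
The second condition is Kalman's condition for the equation of $X^1$, so it is necessary. Let $V$ be saturated for the first quadruple, and let $\pi$ project orthogonally onto $V^\perp$. Then $\pi(A_0x+B_0u)$ is a linear function of $\pi x$ and $\pi(C_0x+D_0u)$. So $\pi X^0$ solves a homogeneous MF-BSDE, and $X(T)=0$ forces $\pi X^0=0$. Null controllability from the states $\chi_0y$ gives $V=\R^n$.

For sufficiency, first steer the mean to zero on the first half of $[t,T]$ by a deterministic control. Afterwards we use linear feedbacks, which keep the mean at zero. Saturation is unchanged when $A_0$ is replaced by $A_0+\lambda I/2$. For each $\lambda>0$, Lemma \ref{lem:stab} therefore gives $\Theta$ and $G\ge I$ with $\mathcal G^*G\le-\lambda G$. Under this feedback,
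\[
\E|X(s)|^2\le|G|\exp(-\lambda(s-r))\,\E|X(r)|^2,\qquad r\le s .
\]
The conditions on $(\lambda,\Theta,G)$ are semialgebraic. The infimum of $|\Theta|+|G|$ is thus a finite semialgebraic function of $\lambda$, and such a function grows at most polynomially \cite[Chapter 2]{BCR}. So we may take $|\Theta|+|G|\le\lambda^p$ for some $p$ and all large $\lambda$.

Divide the second half of $[t,T]$ into consecutive intervals of lengths $h2^{-k}$, $k\ge k_0$, and use $\lambda=4^k$ on the interval with index $k$. Across it, $\E|X|^2$ is multiplied by at most $4^{kp}\exp(-h2^k)$. This decay dominates every power of $4^k$. Hence the control is square integrable and $X(T)=0$.
\end{proof}

\subsection{Reduction to a null controllable system}

Without null controllability, the target determines part of the trajectory. We extract that part by a stochastic analogue of Silverman's inversion algorithm \cite{Si}.

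The \emph{jet} of an It\^o process is $\mathsf jX=(X,a,z)$. Put
\[
\cS_i=\{(x,A_ix+B_iu,C_ix+D_iu):x\in\R^n,\ u\in\R^m\}.
\]
An It\^o process is a state of \eqref{state} if and only if $(\mathsf jX)^i\in\cS_i$ almost everywhere for both $i$. Indeed, $u^i$ can be chosen as a linear function of $(\mathsf jX)^i$.

For a pair $V=(V_0,V_1)$ of subspaces of $\R^n$, let $\pi_i$ project orthogonally onto $V_i^\perp$, and set
\[
p_i(x,a,z)=(\pi_ix,\pi_ia,\pi_0z),\qquad \cS_i(V)=\cS_i\cap\ker p_i .
\]
Then $\mathsf j(\bpi X)=\mathbf p\,\mathsf jX$. Let $V'\ne V$ be a pair with $V_i'\subset V_i$, and with projections $\pi_i'$. We call $V'$
\begin{itemize}
\item an \emph{algebraic successor} of $V$ if, for both $i$, every $(x,a,z)\in\cS_i(V)$ has $x\in V_i'$;
\item a \emph{dynamic successor} of $V$ if, for both $i$, every $(x,a,z)\in\cS_i(V)$ with $x\in V_i'$ and $z\in V_0'\otimes H$ has $a\in V_i'$.
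\end{itemize}
Since $\cS_i$ is finite-dimensional, in the two cases there are bounded linear maps such that, on $\cS_i$,
\begin{equation}\label{factor}
\pi_i'x=\alpha_ip_i(x,a,z),\qquad\text{respectively}\qquad
\pi_i'a=\alpha_ip_i(x,a,z)+\beta_i\pi_i'x+\gamma_i\pi_0'z .
\end{equation}
Start from $(\R^n,\R^n)$ and pass to successors until none exists. This takes at most $2n$ steps and does not involve the target.

Given $\xi$, attach a process to each pair in this chain. Attach $0$ to the first pair. If an It\^o process $Y$ on $[0,T]$ is attached to $V$, attach to its successor the process $Y'$ given by
\begin{equation}\label{alg}
Y'=\boldsymbol\alpha\,\mathsf jY
\end{equation}
in the algebraic case, and by the MF-BSDE
\begin{equation}\label{dyn}
dY'=(\boldsymbol\alpha\,\mathsf jY+\boldsymbol\beta Y'+\boldsymbol\gamma Z')\,ds+Z'\,dM,\qquad Y'(T)=\bpi'\xi,
\end{equation}
in the dynamic case. The process \eqref{alg} need not agree almost everywhere with an It\^o process. If it does, we continue with that version. Otherwise the construction stops.

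From here on, $V,\pi_i,p_i$ refer to the last pair. Since there is no algebraic successor, $\cS_i(V)$ projects onto $V_i$ in the first coordinate. Hence the spaces
\[
\cS_i(V)+(V_i^\perp\times V_i^\perp\times\{0\})
\]
are the jet spaces of a system satisfying Assumption \ref{a3}. We call it the \emph{core}.

The core is null controllable by Lemma \ref{lem:nc}. To see this, let $V''$ be saturated for its quadruple of index $i$ in that lemma. Then $V''\supset V_i^\perp$. Also $V''\supset V_i$, since otherwise replacing $V_i$ by $V''\cap V_i$ would give a dynamic successor. So the reachable space $\cR_{\rm core}$ is given by Theorem \ref{thm:A}.

We also need to lift the last attached process to a state. The map
\[
\cS_i\to p_i\cS_i\times V_i,\qquad (x,a,z)\mapsto\big(p_i(x,a,z),(I-\pi_i)x\big)
\]
is onto. Fix a linear right inverse $\lambda_i$. Let $Y$ be an It\^o process with $Y(0)=\pi_1x$ and $(\mathsf jY)^i\in p_i\cS_i$. Solve the linear forward equation
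\[
d\Xi=(I-\bpi)a\,ds+(I-\pi_0)z\,dM,\qquad \Xi(0)=(I-\pi_1)x,
\]
where $a$ and $z$ are the last two components of $\boldsymbol\lambda(\mathsf jY,\Xi)$. The equation keeps $\Xi^i$ in $V_i$. The process $X_Y=Y+\Xi$ has jet $\boldsymbol\lambda(\mathsf jY,\Xi)$. It is therefore a state, with $X_Y(0)=x$ and $\bpi X_Y=Y$.

\begin{thm}\label{thm:B}
Suppose that Assumption \ref{a3} holds. Let $x\in\R^n$ and $\xi\in L^2_T$. Then $\xi\in\cR(x)$ if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] Each algebraic step \eqref{alg} produces an It\^o process on $[0,T]$.
\item[(ii)] The last attached process $Y$ satisfies $Y(0)=\pi_1x$, $Y(T)=\bpi\xi$, and $(\mathsf jY)^i\in p_i\cS_i$ almost everywhere for both $i$.
\item[(iii)] The singular equation \eqref{sing} of the core, with $Q_i=0$ and $N_i=I$, has a finite-energy solution with target $\xi-X_Y(T)$.
\end{enumerate}
\end{thm}

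\begin{proof}
Let a state $X$ go from $x$ to $\xi$. By induction along the chain, the process attached to each pair is the corresponding projection of $X$. For an algebraic step this is \eqref{factor}. For a dynamic step it follows from \eqref{factor} and uniqueness for \eqref{dyn}. This proves (i) and (ii). The state $X-X_Y$ starts at zero and is annihilated by $\bpi$, so its jet components lie in $\cS_i(V)$. It is thus a state of the core, and Theorem \ref{thm:A} gives (iii).

Conversely, assume (i)--(iii). By Theorem \ref{thm:A}, a core state $X'$ goes from $0$ to $\xi-X_Y(T)$. By (ii), this target is annihilated by $\bpi$. The process $(I-\bpi)X'$ has the same endpoints, and its jet components lie in $\cS_i(V)\subset\cS_i$. Hence $X_Y+(I-\bpi)X'$ is a state going from $x$ to $\xi$.
\end{proof}

\section{Explicit Representations of the Reachable Space}

In this section Assumptions \ref{a2} and \ref{a3} both hold. Since $\cR$ does not depend on the cost, we take $Q_i=0$ and $N_i=I$.

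\subsection{Two flags and their weights}

Put $F^i_{-1}=F^i_0=\{0\}$ and, for $j\ge1$,
\begin{equation}\label{flag}
F^i_j=\{A_ix+B_iu:\ x\in F^i_{j-2},\ u\in\R^m,\ C_ix+D_iu\in F^0_{j-1}\otimes H\}.
\end{equation}
A time integration raises the index by two and a passage through the noise raises it by one. By induction, these subspaces increase with $j$. The union of the $F^0_j$ is the smallest saturated subspace for $(A_0,B_0,C_0,D_0)$. When it is $\R^n$, the union of the $F_j^1$ is the smallest saturated subspace for $(A_1,B_1,0,0)$. By Lemma \ref{lem:nc}, null controllability is thus equivalent to $F^0_q=F^1_q=\R^n$ for some $q$, which we fix.

Define the weights
\begin{equation}\label{rho}
\rho_i(\tau,w)=\sum_{j=1}^q\tau^{-j}\dist\big(w,\ \im D_i+F^0_{j-1}\otimes H\big)^2,\qquad w\in\HH .
\end{equation}
The \emph{flag condition} is
\begin{equation}\label{FC}
C_iF^i_j\subset\im D_i+F^0_{j+1}\otimes H\qquad\text{for both $i$ and all }j\ge1 .
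\end{equation}
Let $F^i_{[j]}=F^i_j\ominus F^i_{j-1}$ for $j\ge1$, and $F^i_{[j]}=\{0\}$ for $j\le0$. Let $\Delta_i=\Delta_i(\tau)$ be multiplication by $\tau^{j/2}$ on $F^i_{[j]}$. Uniformly for $0<\tau\le T$,
\begin{equation}\label{equiv}
|\Delta_i^{-1}x|^2\asymp\sum_{j=1}^q\tau^{-j}\dist(x,F^i_{j-1})^2 .
\end{equation}
Fix a finite-dimensional $H'\subset H$ such that all $C_i,D_i$ take values in $\R^n\otimes H'$.

For constant bounded linear maps $L_i:\HH\to\R^n$, consider the MF-BSDE
\begin{equation}\label{reg}
d\eta=(\bA\eta+\bL w)\,ds+(\bC\eta+w)\,dM,\qquad \eta(T)=\xi .
\end{equation}
It has a unique solution for every $\xi\in L^2_T$. Write $A_i'=A_i-L_iC_i$ and $B_i'=B_i-L_iD_i$. If $(X,u)$ reaches $\xi$, then $e=X-\eta$ satisfies
\begin{equation}\label{err}
de=(\bA'e+\bB'u+\bL z)\,ds+z\,dM,\qquad e(T)=0,\qquad w=\bC e+\bD u-z .
\end{equation}
We call $(L_0,L_1)$ \emph{compatible} if, for all $i$ and $j$,
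\begin{equation}\label{comp}
\im B_i'\subset F^i_1,\qquad A_i'F^i_j\subset F^i_{j+2},\qquad L_i(F^0_j\otimes H)\subset F^i_{j+1}.
\end{equation}

\begin{lem}\label{lem:lin}
A compatible pair exists. Moreover, each $w\in\HH$ can be written as $w=D_iv-g$, where $v$ and $g$ are bounded linear functions of $w$, independent of $\tau$, and $|\Delta_0^{-1}g|^2\le c\rho_i(\tau,w)$.
\end{lem}

\begin{proof}
In finite dimension, a subspace and a flag can be spanned by subsets of one basis. Apply this to the graph $\{(x,u,C_ix+D_iu)\}$ and the flag
\[
\mathcal E_j=F^i_{j-2}\times\R^m\times(F^0_{j-1}\otimes H'),\qquad j\ge1 .
\]
By \eqref{flag}, the map $A_ix+B_iu$ sends the part of the graph in $\mathcal E_j$ into $F^i_j$. Extend it by zero on the basis vectors outside the graph. The extension sends $\mathcal E_j$ into $F^i_j$ and has the form $A_i'x+B_i'u+L_iz$. Setting $L_i=0$ on $\R^n\otimes(H')^\perp$ gives \eqref{comp}.

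In the same way, there is a bounded projection $\Pi$ of $\HH$ onto $\im D_i$ that preserves every $F^0_j\otimes H$. Put $g=\Pi w-w$, and choose $v$ linearly with $D_iv=\Pi w$. The map $w\mapsto g$ sends $\im D_i+F^0_{j-1}\otimes H$ into $F^0_{j-1}\otimes H$. The estimate follows from \eqref{equiv}.
\end{proof}

The next lemma is a Hardy inequality along the flags. It does not need the flag condition.

\begin{lem}\label{lem:hardy}
Let $(L_0,L_1)$ be compatible. Every solution $(e,z)$ of the backward equation in \eqref{err} on $[t,T]$ satisfies
\[
\E|\bDe(T-t)^{-1}e(t)|^2+\E\int_t^T\big(\tau^{-1}|\bDe^{-1}e|^2+|\Delta_0^{-1}z|^2\big)ds\le c\,\E\int_t^T|u|^2ds .
\]
Consequently $\rho_i(\tau,w)\le c\ip{K_i(s)w}{w}$ for all $w\in\HH$.
\end{lem}

\begin{proof}
Let $y$ be an It\^o process with drift $f$, integrand $g$ and $y(T)=0$. For $j\ge1$ we claim that
\begin{equation}\label{hardy}
\frac{\E|y(t)|^2}{(T-t)^j}+\E\int_t^T\big(\tfrac12\tau^{-j-1}|y|^2+\tau^{-j}|g|^2\big)ds\le2\,\E\int_t^T\tau^{1-j}|f|^2ds .
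\end{equation}
Assume that the right side is finite. Since $y(s)=-\E[\int_s^Tf\,dr\mid\mathscr F_s]$, the Cauchy--Schwarz inequality gives $\tau^{-j}\E|y(s)|^2\to0$ as $s\uparrow T$. Then \eqref{hardy} follows by integrating
\[
\frac d{ds}\big(\tau^{-j}\E|y|^2\big)\ge\E\big[(j-\tfrac12)\tau^{-j-1}|y|^2+\tau^{-j}|g|^2-2\tau^{1-j}|f|^2\big].
\]

Let $\pi_{i,j}$ project orthogonally onto $(F^i_{j-1})^\perp$. Apply \eqref{hardy} to $y_j=\pi_{0,j}e^0+\pi_{1,j}e^1$, whose integrand is $g_j=\pi_{0,j}z$. For $j=1$, the right side is at most $c\|u\|^2$ by the standard estimate for \eqref{err}. For $j\ge2$, \eqref{comp} shows that the drift $f_j$ of $y_j$ satisfies
\[
\E|f_j|^2\le c\,\E\big(|y_{j-2}|^2+|g_{j-1}|^2\big),\qquad\text{where } y_0=y_1=e .
\]
After multiplication by $\tau^{1-j}$, the integrals of these two terms are bounded by the cases $\max(j-2,1)$ and $j-1$ of \eqref{hardy}. Induction and \eqref{equiv} give the first assertion.

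A state with $X(T)=0$ solves the backward equation in \eqref{err}, with $z=\bC X+\bD u$. Starting it from $\chi_0y$ and using \eqref{null}, we get $\Delta_0^{-2}\le cP_0$. The second assertion now follows from \eqref{K} and \eqref{equiv}.
\end{proof}

Under the flag condition, disturbances of the size allowed by Lemma \ref{lem:hardy} can be cancelled. The proof rescales the system near $T$, in the spirit of the deterministic theory of fast controls \cite{Se}.

\begin{lem}\label{lem:rej}
Assume \eqref{FC}. Let $t<T$ and $x\in L^2_t$, and let $f,g$ be predictable, with
\[
\mathcal I=\E|\bDe(T-t)^{-1}x|^2+\E\int_t^T\big(\tau|\bDe^{-1}f|^2+|\Delta_0^{-1}g|^2\big)ds<\infty .
\]
Then there is a control with $\|u\|^2\le c\,\mathcal I$, where $c$ does not depend on $t$, such that the solution of
\[
de=(\bA e+\bB u+f)\,ds+(\bC e+\bD u+g)\,dM,\qquad e(t)=x,
\]
satisfies $e(T)=0$.
\end{lem}

\begin{proof}
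\emph{Step 1: the limit system.} Let $\mathcal T_i(\tau)$ be the space of all vectors
\begin{equation}\label{scale}
\big(\Delta_i^{-1}y,\ \tau^{1/2}u,\ \tau\Delta_i^{-1}a,\ \tau^{1/2}\Delta_0^{-1}z\big),\qquad a=A_iy+B_iu,\quad z=C_iy+D_iu .
\end{equation}
It is the image of a fixed subspace of a finite-dimensional space under a diagonal scaling. Its Pl\"ucker coordinates are constant multiples of powers of $\tau$, so it converges to a subspace $\mathcal T_i(0)$ as $\tau\to0$.

Let $j\ge-1$, $y\in F^i_j$ and $z\in F^0_{j+1}\otimes H$. Then $a\in F^i_{j+2}$. Multiplying \eqref{scale} by $\tau^{j/2}$ and letting $\tau\to0$, we obtain a vector
\begin{equation}\label{lead}
\big(y_{[j]},\ *,\ a_{[j+2]},\ z_{[j+1]}\big)\in\mathcal T_i(0),
\end{equation}
where the brackets denote components in $F^i_{[j]}$, $F^i_{[j+2]}$ and $F^0_{[j+1]}\otimes H$. By \eqref{FC}, every element of $F^i_{[j]}$ occurs as $y_{[j]}$. Thus $\mathcal T_i(0)$ projects onto $\R^n$ in the first coordinate. We may therefore regard it as a linear system, whose control ranges over the kernel of that projection. By \eqref{flag}, every element of $F^i_{[j+2]}$ occurs as $a_{[j+2]}$.

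\emph{Step 2: stabilization.} Let $\Lambda_i$ be multiplication by $j/2$ on $F^i_{[j]}$. Add $\Lambda_iy$ to the drift of the limit system, and for $i=1$ omit its noise coefficient. By \eqref{lead} and induction on $j$, a saturated subspace of the resulting system contains every $F^i_{[j]}$. Lemma \ref{lem:stab} gives $G_i>0$ and a linear map $y\mapsto(y,\mathsf u_iy,\mathsf a_iy,\mathsf z_iy)\in\mathcal T_i(0)$ such that
\begin{equation}\label{lyap}
2\ip{G_iy}{(\mathsf a_i+\Lambda_i)y}+\ip{G_0\mathsf z_iy}{\mathsf z_iy}\le-|y|^2 .
\end{equation}
For $i=1$, we have multiplied $G_1$ by a large constant to absorb the second term.

Project this map orthogonally onto $\mathcal T_i(\tau)$ and compose with the inverse of its first component. For small $\tau$, this gives maps $y\mapsto(y,\mathsf u_i(\tau)y,\mathsf a_i(\tau)y,\mathsf z_i(\tau)y)\in\mathcal T_i(\tau)$ that converge to the original ones. For some $\tau_0>0$ and all $\tau\le\tau_0$, they are bounded and satisfy \eqref{lyap} with right side $-|y|^2/2$.

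\emph{Step 3: the control.} Take $u=0$ while $\tau>\tau_0$. On that interval all weights are comparable to constants. For $\tau\le\tau_0$, put $y=\bDe^{-1}e$ and $u^i=\tau^{-1/2}\mathsf u_i(\tau)y^i$. Then
\[
dy=\Big(\tau^{-1}\sum_i(\mathsf a_i(\tau)+\Lambda_i)y^i+\bDe^{-1}f\Big)ds+\Big(\tau^{-1/2}\sum_i\mathsf z_i(\tau)y^i+\Delta_0^{-1}g\Big)dM .
\]
By \eqref{ito} and Young's inequality,
\[
\frac d{ds}\E\ip{\mathbf Gy}{y}\le-\frac{\E|y|^2}{4\tau}+c\,\E\big(\tau|\bDe^{-1}f|^2+|\Delta_0^{-1}g|^2\big).
\]
Hence $\sup_s\E|y|^2+\E\int\tau^{-1}|y|^2ds\le c\,\mathcal I$. This gives $\|u\|^2\le c\,\mathcal I$, and $e=\bDe y\to0$ in $L^2$.
\end{proof}

\subsection{When the reachable space is a weighted space}

\begin{thm}\label{thm:C}
Suppose that Assumptions \ref{a2} and \ref{a3} hold. In each statement below, $w$ is the residual integrand of $\xi$ in \eqref{reg}. The following are equivalent.
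\begin{enumerate}
\item[(a)] The flag condition \eqref{FC} holds.
\item[(b)] For every compatible pair $(L_0,L_1)$,
\begin{equation}\label{main}
\cR=\Big\{\xi\in L^2_T:\ \E\int_0^T\big[\rho_0(T-s,w-\E w)+\rho_1(T-s,\E w)\big]ds<\infty\Big\}.
\end{equation}
\item[(c)] For some constant pair $(L_0,L_1)$ and some deterministic, strongly measurable, nonnegative operators $\tilde K_i(s)$ on $\HH$, bounded on compact subsets of $[0,T)$,
\[
\cR=\Big\{\xi\in L^2_T:\ \E\int_0^T\ip{\tilde\bK w}{w}\,ds<\infty\Big\}.
\]
\end{enumerate}
In that case, the least value of $\|u\|^2$ needed to go from $0$ to $\xi$ is comparable to $\E|\xi|^2$ plus the integral in \eqref{main}.
\end{thm}

\begin{proof}
\emph{(a) implies (b).} Let $(X,u)$ reach $\xi$, and let $e,z$ be as in \eqref{err}. By \eqref{FC},
\[
\dist\big(C_ie^i,\ \im D_i+F^0_{j-1}\otimes H\big)\le c\dist(e^i,F^i_{j-2}).
\]
Since $w^i=C_ie^i+D_iu^i-z^i$, it follows that
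\[
\rho_i(\tau,w^i)\le c\big(\tau^{-1}|\Delta_i^{-1}e^i|^2+|\Delta_0^{-1}z^i|^2\big).
\]
By Lemma \ref{lem:hardy}, the integral in \eqref{main} is at most $c\|u\|^2$.

Conversely, suppose that this integral is finite. Use Lemma \ref{lem:lin} to write $w=\bD v-g$, and put $f=\bB v-\bL w=\bB'v+\bL g$. By \eqref{comp},
\[
\tau\,\E|\bDe^{-1}f|^2\le c\,\E\big(|v|^2+|\Delta_0^{-1}g|^2\big).
\]
Apply Lemma \ref{lem:rej} with these $f,g$ and with $e(0)=-\eta(0)$. The process $X=\eta+e$ solves \eqref{state} with control $u+v$, and goes from $0$ to $\xi$. These estimates, together with $|\eta(0)|^2+\E\int_0^T|w|^2ds\le c\,\E|\xi|^2$ and the boundedness of the map from controls to terminal states, also prove the last assertion of the theorem.

\emph{(b) implies (c)}, since a compatible pair exists and each $\rho_i(\tau,\cdot)$ is a nonnegative quadratic form.

\emph{(c) implies (a).} We test the weights first on rapidly oscillating residuals and then on slowly varying ones.

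Let $\mathcal H$ be the Hilbert space of predictable $w$ with $\|w\|_{\mathcal H}^2=\E\int_0^T\ip{(I+\tilde\bK)w}{w}\,ds<\infty$. Let $\mathcal Wu$ be the residual integrand of the target reached from $0$ by $u$. By (c) and the closed graph theorem,
\begin{equation}\label{cg}
\|\mathcal Wu\|_{\mathcal H}\le c\|u\| .
\end{equation}
For $w\in\mathcal H$, solve the equation in \eqref{reg} forward from $\eta(0)=0$, and call its terminal value $\xi(w)$. This defines a bounded operator whose range lies in the range of $u\mapsto X(T)$. Such an inclusion of ranges gives a bounded factorization \cite{Do}. So $\xi(w)$ can be reached from $0$ with $\|u\|\le c\|w\|_{\mathcal H}$.

\emph{Step 1.} Fix $i$, $h\in\HH$, times $0<t_1<t_2<T$, and a test variable $\chi_i$ at $t_1$. Put
\[
w_k=\chi_i\,r_k(s)\,h\,1_{(t_1,t_2]}(s),\qquad r_k(s)=\operatorname{sign}\sin ks,
\]
and let $\eta_k$ be the corresponding forward solution. Let $b_k$ solve the ordinary differential equation
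\[
\dot b_k=(A_i-\Gamma_iC_i)b_k+r_k(\Gamma_i-L_i)h,\qquad b_k(t_2)=0 .
\]
The pair equal to $(\eta_k,0)$ on $[t_2,T)$ and to $(\eta_k+\chi_ib_k,\ w_k-\chi_iC_ib_k)$ on $[t_1,t_2]$ solves \eqref{sing}. Continued backward to time $0$, it is the finite-energy solution with target $\xi(w_k)$. By \eqref{val},
\[
\int_{t_1}^{t_2}\ip{K_i(r_kh-C_ib_k)}{r_kh-C_ib_k}\,ds\le c\int_{t_1}^{t_2}\ip{(I+\tilde K_i)h}{h}\,ds .
\]
Since $r_k\to0$ weakly, $b_k\to0$ uniformly on $[t_1,t_2]$. The left side therefore tends to $\int_{t_1}^{t_2}\ip{K_ih}{h}\,ds$. The constant does not depend on $t_1,t_2,h$, and $\HH$ is separable, so $K_i\le c(I+\tilde K_i)$ almost everywhere. With Lemma \ref{lem:hardy} and \eqref{cg}, this gives
\begin{equation}\label{Wb}
\sum_i\E\int_0^T\rho_i\big(\tau,(\mathcal Wu)^i\big)\,ds\le c\|u\|^2 .
\end{equation}

\emph{Step 2.} Regard the equation for $e$ in \eqref{err} as a forward system with control $(u,z)\in\R^m\times(\R^n\otimes H')$. Its flags are
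\[
\tilde F^i_j=A_i'\tilde F^i_{j-2}+\im B_i'+L_i(\tilde F^0_{j-1}\otimes H').
\]
Since $A_ix+B_iu=A_i'x+B_i'u+L_i(C_ix+D_iu)$, induction gives $F^i_j\subset\tilde F^i_j$. So this system is null controllable. Its noise does not depend on its state, so it satisfies the flag condition. Lemma \ref{lem:rej} therefore applies to it, with its own dilations $\tilde\Delta_i$.

Fix $i$, $y\in\R^n$, $0<\varepsilon<T/2$, and a test variable $\chi_i$ at $T-2\varepsilon$. On $[T-2\varepsilon,T-\varepsilon]$, take $u=0$, $z=0$ and
\[
e(s)=\chi_i\exp\big((s-T+\varepsilon)A_i'\big)\tilde\Delta_i(\varepsilon)y .
\]
On $[T-\varepsilon,T]$, steer $e$ to zero by Lemma \ref{lem:rej}, with $\|u\|^2\le c|y|^2$. Put $u=0$ before $T-2\varepsilon$. By uniqueness, this $(e,z)$ agrees on $[T-2\varepsilon,T]$ with the solution of \eqref{err} for the control $u$. Hence $\mathcal Wu=C_ie$ on $[T-2\varepsilon,T-\varepsilon]$.

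The matrices $S_\varepsilon=\varepsilon\tilde\Delta_i(\varepsilon)^{-1}A_i'\tilde\Delta_i(\varepsilon)$ are bounded as $\varepsilon\to0$, because $A_i'\tilde F^i_j\subset\tilde F^i_{j+2}$. Since $\rho_i$ decreases in $\tau$, \eqref{Wb} yields
\[
\int_0^1\varepsilon\,\rho_i\big(2\varepsilon,\ C_i\tilde\Delta_i(\varepsilon)\exp(-rS_\varepsilon)y\big)\,dr\le c|y|^2 .
\]
Sum over an orthonormal basis of vectors $y$. The integrand becomes a squared Hilbert--Schmidt norm, and removing the factor $\exp(-rS_\varepsilon)$ changes it by a bounded ratio. Therefore
\[
\varepsilon\,\rho_i\big(2\varepsilon,\ C_i\tilde\Delta_i(\varepsilon)y\big)\le c|y|^2,\qquad y\in\R^n .
\]
For $x\in F^i_j\subset\tilde F^i_j$, the vector $y=\varepsilon^{j/2}\tilde\Delta_i(\varepsilon)^{-1}x$ stays bounded. So $\varepsilon^{j+1}\rho_i(2\varepsilon,C_ix)$ is bounded as $\varepsilon\to0$. If $j+2\le q$, the term of index $j+2$ in \eqref{rho} must vanish, that is, $C_ix\in\im D_i+F^0_{j+1}\otimes H$. If $j+2>q$, this holds because $F^0_{j+1}=\R^n$. Thus \eqref{FC} holds.
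\end{proof}

\begin{rmk}
Under Assumptions \ref{a2} and \ref{a3}, $\cR=L^2_T$ if and only if $D_0$ and $D_1$ are onto $\HH$, in agreement with the rank conditions of \cite{Pe,LW}. Indeed, if they are onto, then \eqref{FC} holds and $\rho_i=0$. If $\cR=L^2_T$, then (c) holds with $\tilde K_i=0$. Step 1 and Lemma \ref{lem:hardy} make $\rho_i$ bounded as $\tau\to0$, which forces $\im D_i=\HH$. In particular, $\cR$ is a proper subspace whenever $L^2(\nu)$ is infinite-dimensional.
\end{rmk}

\subsection{Examples}

In the examples, subscripts on $X,u,\eta,w$ denote coordinates.

\begin{exm}
Let $D=0$, with no mean-field terms, and let $(A,B)$ be controllable. Put $V_0=\{0\}$ and $V_k=\im[B,AB,\dots,A^{k-1}B]$. Suppose that $CV_k\subset V_k\otimes H$ for all $k$. Then $F^i_{2k-1}=F^i_{2k}=V_k$, the flag condition holds, and $L_i=0$ is compatible. Let $d\eta=A\eta\,ds+\zeta\,dM$ with $\eta(T)=\xi$. Then $\xi$ is reachable if and only if
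\[
\sum_{k=0}^{n-1}\E\int_0^T\frac{\dist(\zeta-C\eta,\ V_k\otimes H)^2}{(T-s)^{2k+1}}\,ds<\infty .
\]
For $dX=u\,ds$, this is the criterion of \cite{BSV}.
\end{exm}

\begin{exm}
Let the only noise be a compensated Poisson process $M$ of intensity one, and let
\[
dX_1=u_1\,ds+u_2\,dM,\qquad dX_2=u_2\,ds+\E[u_3]\,dM .
\]
Then $F^i_1$ is the first coordinate axis, $F^i_2=\R^2$, and $L_iw=(0,w_1)$ is compatible. Equation \eqref{reg} reads $d\eta_1=w_1\,dM$, $d\eta_2=w_1\,ds+w_2\,dM$. A target is reachable if and only if
\[
\int_0^T\frac{\operatorname{Var}w_2(s)}{(T-s)^2}\,ds<\infty .
\]
Thus $(0,M(T))$ and $(M(T)^2,0)$ are reachable, while $(0,M(T)^2)$ is not. Without the mean-field term, $\E|w_2|^2$ replaces the variance, and $(0,M(T))$ is no longer reachable.
\end{exm}

\begin{exm}
Let the only noise be a scalar Brownian motion, and let
\[
dX_1=u_1\,ds,\qquad dX_2=u_2\,ds,\qquad dX_3=X_2\,ds+X_1\,dW .
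\]
Here $F^i_1=F^i_2=\R^2\times\{0\}$ and $F^i_3=\R^3$. The system is null controllable and \eqref{FC} fails, so no description of type (c) exists.

Theorem \ref{thm:A} still gives the answer. The Riccati equations split into blocks, and
\[
P_0=P_1=\begin{pmatrix}p&0&0\\0&4\tau^{-1}&6\tau^{-2}\\0&6\tau^{-2}&12\tau^{-3}\end{pmatrix},\qquad \frac{dp}{d\tau}=12\tau^{-3}-p^2 .
\]
The positive solution $p$ is the logarithmic derivative of $\sqrt\tau\,\mathrm K_1(4\sqrt{3/\tau})$, where $\mathrm K_1$ is the modified Bessel function. Hence $p\sim2\sqrt3\,\tau^{-3/2}$. The reachable targets are exactly the $L^2$ limits at $T$ of the solutions of
\[
\begin{gathered}
d\eta_1=-p^{-1}(6\tau^{-2}w_2+12\tau^{-3}w_3)\,ds+w_1\,dW,\\
d\eta_2=w_2\,dW,\qquad d\eta_3=\eta_2\,ds+(\eta_1+w_3)\,dW
\end{gathered}
\]
for which
\[
\E\int_0^T\big(\tau^{-3/2}w_1^2+\tau^{-1}w_2^2+\tau^{-3}w_3^2\big)\,ds<\infty .
\]
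\end{exm}

\end{document}
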